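\documentclass[a4paper]{jpconf}
\usepackage{amsthm,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}
\title{Emergence and breaking of equivariance in the Gaussian process limit of deep steerable convolutional networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A steerable convolutional network with many channels turns an equivariant input kernel into an equivariant Gaussian process (GP). We ask whether equivariant GPs attract other inputs as the depth grows. We treat planar networks with vector-valued activations, filters with Gaussian envelopes, and stationary inputs with an even, positive, regular spectral density. The answer depends on the angular mode $q$ of the filters. For $q=0$ the normalized kernel becomes equivariant at a polynomial rate in depth, uniformly over all nonlinearities and weight variances. For $q\ne0$ we consider nonlinearities with linear and cubic components, in the limit where the nonlinearity is weak or $q$ is large. There every equivariant fixed point is linearly unstable, and an explicit large-depth equation amplifies a generic input anisotropy without bound. For a trilinear nonlinearity and large $q$, the equivariance is never restored.
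\end{abstract}

\section{Introduction}

Convolutional neural networks (CNNs) with random weights converge to Gaussian processes (GPs) when the number of channels grows \cite{novak}. The kernel of the GP obeys a recursion from layer to layer, and the long-run behaviour of this recursion is the subject of the theory of signal propagation \cite{schoenholz,xiao}. If the network is fed with stationary noise, the GP is a stationary random field \cite{cheng}.

Steerable CNNs \cite{cohen,worrall} commute with rotations as well as translations. Their probabilistic counterparts are the equivariant GPs, whose laws are invariant under Euclidean motions \cite{holderrieth}. Demichev and Kryukov \cite{dk} connected the two classes for vector-valued activations, filters with a single angular mode $q$, and a cubic nonlinearity in the Fourier space. Their conclusion is conditional: if the kernel of one layer is equivariant, so is the kernel of the next. It leaves open whether a deep network moves towards the equivariant GPs or away from them when the input statistics are not exactly isotropic.

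Earlier work does not decide this. When the entries of a filter are independent, as in \cite{xiao,cheng}, the stationary recursion acts on each spatial offset separately. Steerability makes the entries dependent and couples all offsets. Kernel recursions for group convolutions at fixed depth were obtained in \cite{misof}. Signal propagation with an internal $U(1)$ symmetry was studied in \cite{iqbal}, where the order parameter is the size of the activations. Here the symmetry at stake is the rotation of the plane.

In the present work we show that both behaviours occur. We use a pointwise nonlinearity, filters with Gaussian envelopes, and stationary inputs satisfying condition (S) below.
\begin{itemize}
\item For $q=0$, depth creates equivariance. The normalized kernel of layer $l$ is within $Cl^{-\gamma}$ of a mixture of isotropic Gaussian kernels, whatever the nonlinearities and variances are (Theorem~\ref{th:zero}).
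\item For $q\neq0$, in the regime (\ref{eq:regime}) of weak nonlinearity or large $q$, depth destroys it. A generic anisotropy, however small, is amplified (Theorem~\ref{th:amp}), and all equivariant fixed points are linearly unstable (Theorem~\ref{th:fixed}). This covers the cubic $|z|^2z$ with large $q$, and the $\tanh$ norm nonlinearity at small variance with any $q\ge1$.
\item For a product of three channels and large $q$, the broken symmetry persists at all later depths (Theorem~\ref{th:tri}).
\end{itemize}

Several tools come from other subjects. The first proof uses electrical networks on trees \cite{lp} and a contraction argument in the manner of Hairer and Mattingly \cite{hm}. The other proofs rest on the fact that the Bessel function $J_0(|r|)$ is not in $L^4(\R^2)$. Lenzmann and Weth \cite{lw} used the failure of such Fourier extension bounds to obtain non-radial ground states of a fourth-order Schr\"odinger equation. The fixed point equation has the structure of Kingman's selection--mutation model \cite{kingman}, and the monotone quantity in Theorem~\ref{th:tri} is that of Boyd's power method \cite{boyd}.

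\section{Many-channel steerable CNNs with stationary inputs}

As in \cite{dk}, a feature field with two real components is written as a map $\R^2\to\C$, and rotations act on its values by a phase. The pre-activations are
\begin{align*}
z^1_i=n_0^{-1/2}\sum_{j=1}^{n_0}\omega^0_{ij}\star x_j,\qquad
z^{l+1}_i=n_l^{-1/2}\sum_{j=1}^{n_l}\omega^l_{ij}\star\varphi(z^l_j),
\end{align*}
where $\star$ is the cross-correlation. The nonlinearity $\varphi\not\equiv0$ acts at each point of the plane. It is continuous, polynomially bounded and satisfies $\varphi(e^{i\alpha}z)=e^{i\alpha}\varphi(z)$. The filters are independent, circular complex Gaussian, and identically distributed within a layer. Each has a single angular mode $\pm q$. Hence the \emph{gain} $m(p)=\E|\hat\omega(p)|^2$ is a radial function.

The inputs $x_j$ are independent centred stationary Gaussian fields, possibly generalized, with spectral density $S$. We assume throughout:
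\begin{quote}
(S) $S$ is bounded, even and positive, $\log S\in C^2$, and the gradient and Hessian of $\log S$ are bounded in norm by a constant $a\ge1$.
\end{quote}
Anisotropic Mat\'ern fields satisfy (S). So does any field with a real covariance $K$ such that $\int(1+|r|^2)|K(r)|\,dr<\infty$, after white noise of arbitrarily small intensity is added.

The many-channel limit is the standard one \cite{novak,cheng}. Given one layer, the channels of the next are independent Gaussian fields, whose covariance is an average over channels. Sending $n_0,n_1,\dots$ to infinity in turn, we obtain stationary circular GPs. We divide the covariance of layer $l$ by its variance and write the result as
\[
K^l(r)=\int e^{ip\cdot r}P_l(p)\,dp ,
\]
with a probability density $P_l$. By Theorem~1 of \cite{holderrieth}, the GP is equivariant exactly when $P_l$ is radial.

Let $z,z'$ be jointly circular Gaussian, with equal variances and correlation $K$. Expanding $\varphi$ in complex Hermite polynomials \cite{ito} shows that the correlation of $\varphi(z)$ and $\varphi(z')$ is $\sum_{n\ge0}c_n|K|^{2n}K$, where $c_n\ge0$ and $\sum c_n=1$. The $c_n$ depend on $\varphi$ and on the variance. Since $S$ is even, all $K^l$ are real, and
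\begin{align}\label{eq:rec}
P_1\propto mS,\qquad P_{l+1}=\cT P_l:=\frac{m}{\lambda_l}\sum_{n\ge0}c_nP_l^{*(2n+1)} .
\end{align}
Here $P^{*n}$ is a convolution power and $\lambda_l$ normalizes the mass. For $\varphi(z)=|z|^2z$ one has $c_0=2/3$ and $c_1=1/3$ at every variance. We also allow the \emph{trilinear} nonlinearity $z_jz_{j'}\bar z_{j''}$, applied to disjoint triples of channels, for which $c_1=1$. All results below concern the recursion (\ref{eq:rec}).

\section{Filters with zero angular mode}

Let each filter be a finite sum $\sum_jg_je^{-|r|^2/\tau_j}$ with independent circular Gaussian coefficients $g_j$ and scales $\tau_j\ge1$. The gain is then a positive combination of the functions $e^{-\tau_j|p|^2/2}$. The scales, the variances and the nonlinearity may change arbitrarily from layer to layer.

\begin{theorem}\label{th:zero}
For these filters there are $C,\gamma>0$, depending only on the constant $a$ in \textup{(S)}, with the following property. For every $l$ there is a mixture $G_l$ of centred isotropic Gaussian densities such that
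\[
\|P_l-G_l\|_{L^1}\le Cl^{-\gamma}.
\]
In particular, $K^l$ is within $Cl^{-\gamma}$ of the kernel of an equivariant GP, uniformly on $\R^2$.
\end{theorem}

We have no control over the coefficients $c_n$ and $\lambda_l$. We therefore expand (\ref{eq:rec}) in trees and prove an estimate that is uniform over all trees.

\begin{proof}
\emph{Step 1: trees.} Consider a finite rooted tree in which every path from the root to a leaf has $l$ vertices, and each vertex $w$ carries a number $\tau_w\ge1$. Put $S_w=e^{-\tau_w|p|^2/2}S$ at a leaf. At any other vertex, let $S_w$ be $e^{-\tau_w|p|^2/2}$ times the convolution of the $S_u$ over the children $u$ of $w$. By (\ref{eq:rec}), $P_l$ is a countable combination of the functions $S_{\rm root}$ with non-negative weights. It suffices to prove the bound for each normalized $S_{\rm root}$.

Fix a vertex $v$ and work in the subtree below it. Let $l_v$ be the number of vertices on a path from $v$ to a leaf. A \emph{flow} is a function on the vertices whose value at each non-leaf is the sum of its values at the children. The energy of a flow $(p_w)$ is $\sum\tau_w|p_w|^2$. Let $I$ be the scalar flow of least energy with $I_v=1$, and let $R_v\ge1$ be its energy. Thus $I$ is the unit current and $R_v$ the effective resistance, when $\tau_w$ is the resistance of the edge above $w$ and the leaves are grounded.

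We use three elementary facts \cite{lp}. First, $I\ge0$. Second, below a descendant $u$ the flow $I$ is $I_u$ times the unit current of $u$. Third, $I_uR_u\le R_v$, since the voltage decreases towards the leaves.

An $\R^2$-valued flow with value $p$ at $v$ has the form $p_w=I_wp+\xi_w$ with $\xi_v=0$. Its energy is $R_v|p|^2+\sum\tau_w|\xi_w|^2$. Hence, with $\psi=\log S$,
\[
S_v(p)\propto e^{-R_v|p|^2/2+\psi_v(p)},\qquad
\psi_v(p)=\log\E\exp\sum_{i\ \rm leaf}\psi(I_ip+\xi_i),
\]
where $\xi$ is the Gaussian flow with $\xi_v=0$ and density proportional to $\exp(-\frac12\sum\tau_w|\xi_w|^2)$. The function $\psi_v$ is even.

Let $\E_p$ denote the expectation tilted by the exponential in this formula. Then $\nabla\psi_v(p)=\sum_iI_i\,\E_p\nabla\psi(p_i)$. Let $U$ be a set of descendants of $v$ that meets each path to a leaf exactly once. Conditioning on $p_u$ gives
\begin{align}\label{eq:cut}
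\nabla\psi_v=\sum_{u\in U}I_u\,\Pi_u\nabla\psi_u,\qquad
(\Pi_ug)(p):=\E_p\,g(p_u),\qquad \sum_{u\in U}I_u=1 .
\end{align}

\emph{Step 2: the law of $p_u$.} Put $\alpha=I_u$ and write $\xi_u=\sigma Z$ with $Z$ standard Gaussian. We claim that $\sigma^2\le1/R_u$, and that under $\E_p$ we have $p_u=\alpha p+\sigma Z$, where $Z$ has density proportional to
\begin{align}\label{eq:tilt}
e^{-|z|^2/2+\chi(p,z)},\qquad |\nabla_p\chi|\le a,\quad|\nabla_z\chi|\le2a .
\end{align}
If $\sigma=0$ we take $\chi=0$. Otherwise let $I'$ be the flow of least energy with $I'_v=0$ and $I'_u=1$. Its energy is $\sigma^{-2}$, which is at least $R_u$. Moreover $\xi=I'\xi_u+\xi'$, with $\xi'$ independent of $\xi_u$.

By the maximum principle, $I'$ is non-negative on the leaves below $u$, where its sum is $1$. It is non-positive on the other leaves, where its sum is $-1$. So $\sum_i|I'_i|=2$, and (\ref{eq:tilt}) holds with
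\[
\chi(p,z)=\log\E\exp\sum_i\psi(I_ip+I'_i\sigma z+\xi'_i).
\]

\emph{Step 3: contraction.} There are $\delta\in(0,1)$ and $C_0\ge1$, depending only on $a$, such that each law (\ref{eq:tilt}) has $\E|Z|\le C_0$ and dominates $\delta$ times the uniform law on the unit disc. Put
\[
\beta=\frac{\delta}{4C_0},\quad\varepsilon=\frac1{16a},\quad
\alpha_0=\frac{\varepsilon\beta}4,\quad\vartheta=1-\frac\delta2,\quad
f(D)=\min\Big(\frac D\varepsilon,\,1+\beta D\Big).
\]
Define $[g]=\sup|g(p)-g(p')|/f(|p-p'|)$. Since $\beta D\le f(D)\le D/\varepsilon$, we have $\varepsilon\Lip g\le[g]\le\beta^{-1}\Lip g$. We claim that, with $C_1=2aC_0/(\varepsilon\beta)$,
\begin{align}\label{eq:contr}
[\Pi_ug]\le C_1(\alpha+\sigma)[g]\ \text{ always},\qquad
[\Pi_ug]\le\vartheta[g]\ \text{ if }\alpha\le\alpha_0 .
\end{align}

Let $[g]=1$. The derivative of $\Pi_ug$ is $\alpha\,\E_p\nabla g$ plus the covariance of $g(\alpha p+\sigma Z)-g(\alpha p)$ with $\nabla_p\chi$. Therefore
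\[
\Lip(\Pi_ug)\le\alpha/\varepsilon+2a\sup_p\E_pf(\sigma|Z|)\le\alpha/\varepsilon+2a\min(C_0\sigma/\varepsilon,\,2).
\]
This proves the first claim. For $\alpha\le\alpha_0$ it also gives $\Lip(\Pi_ug)\le1/(2\varepsilon)\le\vartheta/\varepsilon$.

Next let $D=|p-p'|$, and couple the corresponding variables $Z,Z'$ so that they agree with probability at least $\delta$. For $\alpha\le\alpha_0$,
\[
|\Pi_ug(p)-\Pi_ug(p')|\le\frac{\alpha D}\varepsilon+\E f(\sigma|Z-Z'|)
\le\frac{\beta D}4+1-\delta+2\beta C_0\le\vartheta(1+\beta D).
\]
The last two bounds together prove the second claim.

\emph{Step 4: induction from the leaves.} In (\ref{eq:cut}) let $U$ consist of the first vertex on each path that is a leaf or has $I_u\le\alpha_0$. At a leaf, $[\nabla\psi]\le a/\beta$. Apply the first bound in (\ref{eq:contr}) to the leaves in $U$ and the second to its other vertices. By induction, $[\nabla\psi_v]\le B_0:=2C_1a/\beta$ for all $v$.

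Choose $\gamma\in(0,1/2)$ so small that $\vartheta^{1-2\gamma}(2C_1)^{2\gamma}2^\gamma\le1$, and put $B=B_0(2/\alpha_0^2)^\gamma$. We prove by a second induction that
\begin{align}\label{eq:ind}
[\nabla\psi_v]\le B\,(R_v/l_v)^\gamma .
\end{align}
If $R_v\ge\alpha_0^2l_v/2$, which includes the case of a leaf, this follows from the bound $B_0$.

Suppose $R_v<\alpha_0^2l_v/2$. A path of $k$ vertices on which $I>\alpha_0$ contributes at least $k\alpha_0^2$ to $R_v$, so $k<l_v/2$. Thus each $u\in U$ has $I_u\le\alpha_0$ and $l_u\ge l_v/2$. Put $x=R_u/R_v$. Then $\alpha\le\min(1,1/x)\le x^{-1/2}$ and $\sigma\le R_u^{-1/2}\le x^{-1/2}$. By (\ref{eq:contr}) and the induction hypothesis,
\[
[\Pi_u\nabla\psi_u]\le\min(\vartheta,\,2C_1x^{-1/2})\,(2x)^\gamma B(R_v/l_v)^\gamma\le B(R_v/l_v)^\gamma ,
\]
because the minimum is at most $\vartheta^{1-2\gamma}(2C_1)^{2\gamma}x^{-\gamma}$. Averaging over $U$ proves (\ref{eq:ind}).

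\emph{Step 5: the root.} Let $v$ be the root, $R=R_v$ and $\eta=Bl^{-\gamma}/\varepsilon$. Since $R\ge1$, (\ref{eq:ind}) gives $\Lip\nabla\psi_v\le\eta R$. Since $\psi_v$ is even, $|\psi_v(p)-\psi_v(0)|\le\eta R|p|^2/2$.

For $\eta<1$, the normalized $S_v$ is therefore at least $(1-\eta)e^{-\eta R|p|^2/2}$ times the centred Gaussian density with covariance $R^{-1}\mathrm{Id}$. This minorant of both densities has mass $(1-\eta)/(1+\eta)$. So their $L^1$ distance is at most $4\eta$. For $\eta\ge1$ the same bound is trivial.
\end{proof}

For the trilinear nonlinearity and the single scale $\tau=1$ there is only one tree, and its resistance tends to $3/2$. Every input satisfying (S) then leads to the same limit kernel $e^{-|r|^2/3}$.

\section{Filters with non-zero angular mode}

Now let $q\ge1$ and $\omega(r)=g\,(r_1\pm ir_2)^qe^{-|r|^2/(2q)}$ with a circular Gaussian coefficient $g$. Up to a constant the gain is
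\[
m=\mu^q,\qquad\mu(p)=|p|^2e^{1-|p|^2}.
\]
It vanishes at the origin and takes its maximum $1$ on the unit circle. Let $s(\theta)$ be the restriction of $S$ to this circle, and let $\langle\cdot\rangle$ denote the average over $\theta$. We call the input \emph{generic} if $s$ attains its maximum on a set of measure zero. A generic input can be arbitrarily close to an isotropic one.

In this section the $c_n$ are the same in all layers. This holds automatically for homogeneous $\varphi$, and for any $\varphi$ if the weight variances are chosen to keep the variance of the pre-activations constant. In Theorems~\ref{th:amp} and~\ref{th:fixed} we fix $\kappa>0$ and consider the regime
\begin{align}\label{eq:regime}
\kappa\le c_0<1,\qquad c_1\ge\kappa(1-c_0),\qquad c_1/q\to0 .
\end{align}
It contains $\varphi(z)=|z|^2z$ with $q\to\infty$. It also contains $\varphi(z)=z\tanh|z|/|z|$ with any fixed $q\ge1$ and variance tending to zero, since $\varphi(z)=z-|z|^2z/3+O(|z|^5)$.

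\begin{theorem}\label{th:amp}
Let $y(t,\theta)$, $0<t<T_*\le\infty$, be the maximal solution of
\begin{align}\label{eq:limit}
y(t,\theta)=\frac{s(\theta)}{\sqrt t}+\int_0^t\frac{y(t',\theta)^3}{\langle y(t')\rangle^2}\,\frac{dt'}{\sqrt{t-t'}} .
\end{align}
Put $b=c_1/c_0$ and $N=8\pi^3q/(3b\log(q/b))^2$. In the regime \textup{(\ref{eq:regime})}, for each $t\in(0,T_*)$, the spectrum $P_{\lfloor tN\rfloor}$ converges weakly to the measure $y(t,\theta)\,d\theta/(2\pi\langle y(t)\rangle)$ on the unit circle. For every generic input,
\[
\sup_{t<T_*}\ \max_\theta\frac{y(t,\theta)}{\langle y(t)\rangle}=\infty .
\]
\end{theorem}

An \emph{equivariant fixed point} is a radial probability measure $P$ with $\cT P=P$.

\begin{theorem}\label{th:fixed}
Assume \textup{(\ref{eq:regime})} and $\sum nc_n<\infty$. Equivariant fixed points exist, and their kernels converge to $J_0(|r|)$, the kernel of Berry's random wave \cite{berry}. Let $k\ge2$ be even, and let $c_1/q$ be below a threshold depending only on $\kappa$ and $k$. Then for every equivariant fixed point $P$ there are $c>0$ and $\rho>1$ such that
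\[
\Big\|\frac{d}{d\epsilon}\Big|_{\epsilon=0}\cT^l\big(P\,(1+\epsilon\cos k\theta)\big)\Big\|_{L^1}\ge c\rho^l\qquad\text{for all }l .
\]
\end{theorem}

Write $\bar P$ for the rotation average of $P$, and $\|P\|_*^2=\int P^2/m$.

\begin{theorem}\label{th:tri}
Take the trilinear nonlinearity. For fixed $l$ and $q\to\infty$, $P_l$ converges weakly to the probability measure on the unit circle with density proportional to $s^{3^{l-1}}$. For a generic input and any $\eta\in(0,1)$ there are $l_0,q_0$ such that
\[
\|\bar P_l\|_*\le\eta\|P_l\|_*\qquad\text{for all }q\ge q_0\text{ and all }l>l_0 .
\]
For each $q\ge q_0$, the $L^1$ distance from $P_l$ to the radial densities is bounded away from zero for $l>l_0$.
\end{theorem}

A power $3^l$ also appears in the formula of \cite{dk}. There the nonlinearity acts on each wave vector separately by definition. Here it couples different wave vectors, but the following lemma shows that collinear ones dominate.

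\subsection{Convolutions of thin rings}

For $k\ge1$ let $\nu_k=\mu^k/M_k$ be normalized to mass one. Stirling's formula gives $M_k=A_0k^{-1/2}(1+O(1/k))$ with $A_0=\pi\sqrt{2\pi}$. Under $\nu_k$ the variable $|p|^2$ has a gamma law, from which
\begin{align}\label{eq:mom}
\int(|p|-1)^2\nu_k\le3/k,\qquad\int|p|^{-2}\nu_k=1,\qquad\sup\nu_k\le C\sqrt k .
\end{align}
Let $\|h\|_{(k)}$ be the $L^2(\nu_k)$ norm of the radial majorant $p\mapsto\sup_{|p'|=|p|}|h(p')|$. Put $A_1=3/(8\pi^3)$.

\begin{lemma}\label{lem}
Let $k_1,\dots,k_4\ge1$ and $k=\min k_i$. Put $W=(\nu_{k_1}h_1)*(\nu_{k_2}h_2)*(\nu_{k_3}h_3)$. The following hold with absolute constants.
\begin{itemize}
\item[(i)] If $h_1,\dots,h_4$ are radial, then
\[
\int Wh_4\nu_{k_4}=A_1\log k\prod_{i=1}^4\int h_i\nu_{k_i}+O\Big(\prod_{i=1}^4\|h_i\|_{(k_i)}\Big).
\]
\item[(ii)] For all $h_i$, $\ \|W\|_{(k_4)}\le C(1+\log k)\prod_{i=1}^3\|h_i\|_{(k_i)}$.
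\item[(iii)] If the $h_i$ are $\pi$-periodic functions of the angle, then
\[
\|W-A_1(\log k)\,h_1h_2h_3\|_{(k_4)}\le C\prod_{i=1}^3(\sup|h_i|+\Lip h_i).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\|h_i\|_{(k_i)}=1$ and $k=k_1$; the integral is symmetric in the four indices. It equals $(2\pi)^{-2}\int\prod_iK_i(r)\,dr$, where $K_i(r)=\int J_0(|p||r|)h_i\nu_{k_i}$. The bounds $|J_0(x)|,|J_0'(x)|\le C(1+x)^{-1/2}$, together with (\ref{eq:mom}) and the Cauchy--Schwarz inequality, give
\[
|K_i(r)|\le C(1+|r|)^{-1/2},\qquad
\Big|K_i(r)-J_0(|r|)\int h_i\nu_{k_i}\Big|\le C\sqrt{|r|/k}.
\]
By Plancherel's theorem, $\|K_1\|_{L^2}\le Ck^{1/4}$. So the region $|r|>\sqrt k$ contributes at most $Ck^{1/4}(\int_{|r|>\sqrt k}|r|^{-3}dr)^{1/2}=O(1)$. On $|r|\le\sqrt k$, replacing each $K_i$ by its approximation costs $O(1)$. Finally, the asymptotics of $J_0$ give $(2\pi)^{-2}\int_{|r|\le\sqrt k}J_0^4=A_1\log k+O(1)$.

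(ii) Replace the $h_i$ by their radial majorants, and use (i) and duality.

(iii) For $h_i=1$ this follows from (i) by duality. In general $|h_i(p_i)-h_i(p)|\le C\Lip h_i\,|\sin\angle(p_i,p)|$. So it suffices to bound $\|V\|_{(k_4)}$ for the radial function
\[
V(p)=\int|\sin\angle(p_1,p)|\,\nu_{k_1}(p_1)\,(\nu_{k_2}*\nu_{k_3})(p-p_1)\,dp_1 .
\]
Let $h\ge0$ be radial. For fixed $|p|$ and $|p_1|$, the map from the two angles to $p-p_1$ is at most two-to-one away from $p=p_1$, and its Jacobian is $|p||p_1||\sin\angle(p_1,p)|$. The sines cancel, and $\nu_{k_2}*\nu_{k_3}$ has mass one. Hence
\[
\int Vh\nu_{k_4}\le\frac1{2\pi^2}\int\frac{\nu_{k_1}}{|p|}\int\frac{h\nu_{k_4}}{|p|}\le C\|h\|_{(k_4)} .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:amp}}

\emph{The limit equation.} For the unknown $\sqrt t\,y$, equation (\ref{eq:limit}) is a Volterra equation whose kernel has integral $\pi\sqrt t$. Its nonlinearity is locally Lipschitz on the set of $\pi$-periodic Lipschitz functions that are at least $s$. The contraction principle gives a unique maximal solution with $\sqrt t\,y$ continuous up to $t=0$.

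Let the input be generic, and suppose that $y\le M\langle y\rangle$ on $(0,T_*)$. Then $\sup y$ and $\Lip y$ satisfy linear Volterra inequalities, so $T_*=\infty$. Jensen's inequality gives $\langle y^3\rangle\ge\langle y\rangle^3$, and hence $\langle y(t)\rangle\ge\pi\langle s\rangle$ for all $t$.

Let $y_*(t)$ be the value of $y$ at a maximum of $s$, and let $s(\theta)=\rho\max s$ with $\rho<1$. Since $\rho\ge\rho^3$, the function $\rho y_*$ is a supersolution of the equation for $y(\cdot,\theta)$. Thus $y(t,\theta)\le\rho y_*(t)$, and $y_*\ge\langle y\rangle\ge\pi\langle s\rangle$.

Put $\rho_\infty=\limsup_{t\to\infty}y(t,\theta)/y_*(t)<1$. In (\ref{eq:limit}), the first term and the integral over any fixed bounded interval tend to zero. Therefore $\rho_\infty\le\rho_\infty^3$, so $\rho_\infty=0$. This holds for almost every $\theta$. By dominated convergence $\langle y\rangle/y_*\to0$, a contradiction.

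\emph{An exact formula.} Put $\Lambda=2A_1\log(q/b)$, so that $N=q/(A_0b\Lambda)^2$. In the regime (\ref{eq:regime}), $b$ is bounded and $q/b\to\infty$. Hence $\Lambda,N\to\infty$ and $A_1\log(qN)/\Lambda\to1$. Put $t_j=j/N$ and
\[
w_j=\sqrt{qN}\,M_{qj}/A_0=t_j^{-1/2}(1+O(1/j)).
\]
Define multiples $Q_l=Z_lP_l$ by $Q_1=w_1\nu_qS$ and $Q_{l+1}=m(Q_l+b\Lambda H_l)$, where
\[
H_l=\frac{Z_l}\Lambda\sum_{n\ge1}\frac{c_n}{c_1}P_l^{*(2n+1)} .
\]
This is the recursion (\ref{eq:rec}) up to normalization. Iterating it gives
\begin{align}\label{eq:duh}
Q_l=w_l\nu_{ql}S+\frac1N\sum_{j=1}^{l-1}w_{l-j}\,\nu_{q(l-j)}H_j .
\end{align}
Let $Q_l^\circ$ be the same expression with $S$ replaced by $s$ and $H_j$ replaced by $Y(t_j)$, where $Y=y^3/\langle y\rangle^2$. Let $Z_l^\circ$ be its mass. We measure the error by
\[
D_l=\frac1N\sum_{j=1}^{l-1}w_{l-j}\|H_j-Y(t_j)\|_{(q(l-j))},\qquad E_l=w_l\|S-s\|_{(ql)}+D_l .
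\]
Then $\|Q_l-Q_l^\circ\|_{L^1}\le E_l$.

\emph{Estimate of one term.} Fix $T<T_*$ and let all layer indices be at most $TN$. Constants may depend on $T$, $S$ and $\kappa$. We write $e_{jk}$ for bounded quantities that tend to zero uniformly on $j,k\ge\eta N$, for every $\eta>0$. For instance, $\|S-s\|_{(qj)}$ is of this kind.

Suppose $D_j\le t_j^{-1/2}$. Then $Q_j$ and $Q_j^\circ$ are sums $\sum_i\nu_{qi}h_i$ with $\sum_i\|h_i\|_{(qi)}\le Ct_j^{-1/2}$. For their difference, this sum of norms is $E_j$. The first term of (\ref{eq:duh}) shows that $Z_j,Z_j^\circ\ge ct_j^{-1/2}$. We compare $H_j$ with $Y(t_j)$ in three steps.

First, $P_j$ has a radial majorant whose Fourier transform is $O((1+|r|)^{-1/2})$, and so is bounded in $L^5$. Hence $\sup P_j^{*(2n+1)}\le\sup P_j^{*5}\le C$ for $n\ge2$. Since $\sum_{n\ge2}c_n\le c_1/\kappa$, these terms contribute at most $Ct_j^{-1/2}/\Lambda$ to $H_j$.

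Second, Lemma~\ref{lem}(ii) gives
\[
\Big\|\frac{Q_j^{*3}}{\Lambda Z_j^2}-\frac{(Q^\circ_j)^{*3}}{\Lambda(Z^\circ_j)^2}\Big\|_{(qk)}\le CE_j .
\]

Third, write $Q_j^\circ=\sum_i\nu_{qi}f_i$, where the $f_i$ are functions of the angle. By Lemma~\ref{lem}(iii), in the norm $\|\cdot\|_{(qk)}$,
\[
\frac{(Q_j^\circ)^{*3}}\Lambda=\sum_{i_1,i_2,i_3}\frac{A_1\log(q\min(k,i_1,i_2,i_3))}\Lambda\,f_{i_1}f_{i_2}f_{i_3}+O\big(t_j^{-3/2}/\Lambda\big).
\]
The fraction is bounded, and it tends to $1$ when all four indices are at least $\eta'N$. For $j\ge\eta N$ and $\eta'<\eta/2$, the $f_i$ with $i<\eta'N$ have total size $O(\sqrt{\eta'/\eta})$. Also, $\sum_if_i$ is a Riemann sum for the right side of (\ref{eq:limit}), so it differs from $y(t_j)$ by $o(1)$ uniformly in such $j$. Letting $\eta'\to0$ and collecting the three steps, we obtain
\begin{align}\label{eq:one}
\|H_j-Y(t_j)\|_{(qk)}\le CD_j+e_{jk}t_j^{-1/2}.
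\end{align}

\emph{Closing the estimate.} Put $d_l=\sqrt{t_l}\,D_l$, and note that $\sqrt{t_l}\le\sqrt{t_j}+\sqrt{t_{l-j}}$. As long as $d_j\le1$ for all $j<l$, (\ref{eq:one}) gives
\[
d_l\le\frac CN\sum_{j<l}\big(t_j^{-1/2}+t_{l-j}^{-1/2}\big)(d_j+e_{j,l-j}).
\]
The terms containing $e$ sum to $O(\sqrt\eta)+o(1)$ for every $\eta$. So they are bounded by some $\epsilon=o(1)$, uniformly in $l$.

For $\Gamma$ large, the rearrangement inequality gives
\[
\frac CN\sum_{j<l}\big(t_j^{-1/2}+t_{l-j}^{-1/2}\big)e^{-\Gamma t_{l-j}}\le2C\sqrt{\pi/\Gamma}\le\frac12 .
\]
Once $2\epsilon e^{\Gamma T}\le1$, induction yields $d_l\le2\epsilon e^{\Gamma t_l}$ for all $l\le TN$. Hence $E_{\lfloor tN\rfloor}\to0$ for $0<t\le T$. The Riemann sums above show that $Q^\circ_{\lfloor tN\rfloor}$ converges weakly to $y(t,\theta)\,d\theta/2\pi$ on the unit circle. The theorem follows.\qed

\subsection{Proof of Theorem \ref{th:fixed}}

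\emph{Existence.} Add $\tau\in(0,1]$ times Lebesgue measure to the sum in (\ref{eq:rec}). The resulting map on radial probability measures is weakly continuous. Its image lies in the convex, weakly compact set $\{\int e^{|p|^2/2}dP\le C/\tau\}$. By the Schauder--Tychonoff theorem it has a fixed point.

This fixed point has full support and satisfies $\lambda P\ge c_0mP$, so $\lambda\ge c_0$. The moment above is then bounded independently of $\tau$. A weak limit as $\tau\to0$ is an equivariant fixed point.

\emph{Regularity.} Let $P$ be any equivariant fixed point, with kernel $K$ and normalizing constant $\lambda$. Put $X=\sum_{n\ge1}c_nP^{*(2n+1)}$, so that
\begin{align}\label{eq:sd}
(\lambda-c_0m)P=mX .
\end{align}
Since $m(0)=0$, $P$ has no atom at the origin. Hence $P*P$ and $X$ have densities.

The inequality $\lambda P\ge c_1mP^{*3}$, used twice, shows that $P$ dominates a continuous function that is positive on an annulus. The threefold sum of an open annulus is the disc with three times its outer radius. Repeating the argument, we see that $X$ is bounded below on every compact set. Now (\ref{eq:sd}) excludes $\lambda<c_0$ by its sign. It also excludes $\lambda=c_0$, because $1/(1-m)$ is not integrable near the unit circle. So $\lambda>c_0$ and $P\le C_PmX$ for some constant $C_P$.

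By Jensen's inequality and (\ref{eq:rec}),
\[
\int\mu^{-1}dP\le\Big(\int m^{-1}dP\Big)^{1/q}\le\lambda^{-1/q}\le c_0^{-1/q}\longrightarrow1 .
\]
Thus $P$ concentrates on the unit circle and $K\to J_0(|r|)$. Also $\int|p|^{-2}dP$ is bounded, so $K=O(|r|^{-1/2})$. It follows that $K^3\in L^2$, then that $X,P\in L^2$, and then that $X$ is bounded. So $P/m$ is bounded and $\|P\|_*<\infty$.

\emph{Instability.} Put $F(x)=\sum c_nx^{2n+1}$ and $u=\sqrt2\,P\cos k\theta$. A perturbation in this angular harmonic does not change $\lambda$ to first order. Hence the derivative in the theorem is $L^lu/\sqrt2$, where
\[
Lu=\frac m\lambda\sum_{n\ge0}(2n+1)c_nP^{*2n}*u .
\]
Termwise differentiation is justified by $\sum nc_n<\infty$. With $\hat u(r)=\int e^{ip\cdot r}u$, Plancherel's theorem gives
\[
(Lu,u)_*=\frac1{4\pi^2\lambda}\int F'(K)|\hat u|^2,\qquad
\|u\|_*^2=\|P\|_*^2=\frac1{4\pi^2\lambda}\int F(K)K .
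\]
The first identity holds for every $u$ of finite norm. Since $0\le F'(K)\le F'(1)$, the operator $L$ is bounded, self-adjoint and non-negative for the scalar product $(\cdot,\cdot)_*$.

The terms with $c_0$ in the two integrals coincide, because $\|u\|_{L^2}=\|P\|_{L^2}$. Put $U=\sum_{n\ge1}c_nK^{2n}$, so that $F'(K)-c_0\ge3U$. The angular average of $|\hat u|^2$ is $\tilde K^2$, where $\tilde K(r)=(-1)^{k/2}\int J_k(|p||r|)\,dP$. Therefore $\rho:=(Lu,u)_*/\|u\|_*^2$ exceeds $1$ as soon as
\begin{align}\label{eq:crit}
3\int U\tilde K^2>\int UK^2 .
\end{align}

For even $k$ we have $(-1)^{k/2}J_k(x)-J_0(x)=O(x^{-3/2})$. Hence $\|\tilde K-K\|_{L^2}\le C_k\int|p|^{-1}dP$. Since $U\le1-c_0$,
\[
\int U(\tilde K-K)^2\le C_{k,\kappa}(1-c_0),\qquad\text{whereas}\qquad\int UK^2\ge\kappa(1-c_0)\int K^4 .
\]
By Fatou's lemma $\int K^4\to\infty$, because $J_0(|r|)\notin L^4(\R^2)$. So (\ref{eq:crit}) holds when $c_1/q$ is small.

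The spectral theorem and Jensen's inequality now give $(L^lu,u)_*\ge\rho^l\|u\|_*^2$. The left side is at most $\|L^lu\|_{L^1}\sup|u/m|$, which completes the proof.\qed

\subsection{Proof of Theorem \ref{th:tri}}

Let $q\ge2$ and write $P_l\propto\nu_qh_l$, where $h_1=S$ and $h_{l+1}=(\nu_qh_l)^{*3}/(A_1\log q)$. By Lemma~\ref{lem}(ii), (iii) and induction, $\|h_l-f_l\|_{(q)}\to0$ with $f_l=s^{3^{l-1}}$. This proves the first assertion.

Let $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\nu_q)$. For even $h$ put
\[
\Psi(h)=\frac{(\nu_qh)^{*4}(0)}{A_1\log q},\qquad\Phi(h)=\frac{\Psi(h)}{\|h\|^4}.
\]
Up to a constant, $\Psi(h)^{1/4}$ is the $L^4$ norm of the Fourier transform of $\nu_qh$. H\"older's inequality therefore gives $(h_{l+1},g)\le\Psi(h_l)^{3/4}\Psi(g)^{1/4}$ for even $g$. Also $\Psi(h_l)=(h_{l+1},h_l)\le\|h_{l+1}\|\|h_l\|$. Combining the two,
\begin{align}\label{eq:boyd}
\frac{(h_{l+1},g)}{\|h_{l+1}\|\,\|g\|}\le\Big(\frac{\Phi(g)}{\Phi(h_l)}\Big)^{1/4}.
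\end{align}
Taking $g=h_{l+1}$ shows that $\Phi(h_l)$ is non-decreasing in $l$.

By Lemma~\ref{lem}(i), $\Phi(g)\le2$ for all radial $g$ when $q$ is large. For fixed $l$, $\Phi(h_l)\to\langle f_l^4\rangle/\langle f_l^2\rangle^2$ as $q\to\infty$. For a generic input this ratio tends to infinity with $l$, since $f_l^2/\langle f_l^2\rangle$ concentrates near a closed null set. Choose $l_0$, and then $q_0$, so that $\Phi(h_{l_0})\ge2\eta^{-4}$ for $q\ge q_0$. For every $l\ge l_0$, (\ref{eq:boyd}) with $g=\bar h_{l+1}$ gives $\|\bar h_{l+1}\|\le\eta\|h_{l+1}\|$. This is the second assertion.

Finally fix $q\ge q_0$ and $l\ge l_0$, and put $h=h_{l+1}$. We have $\sup h\le C_q\|h_l\|^3$ by Young's inequality, and $\|h\|\ge\Phi(h_l)\|h_l\|^3\ge\|h_l\|^3$. So $\sup h\le C_q\|h\|$, and
\[
(1-\eta^2)\|h\|^2\le\|h-\bar h\|^2\le C_q\|h\|\int|h-\bar h|\,\nu_q .
\]
Since $\int h\nu_q\le\|h\|$, this gives $\|P_{l+1}-\bar P_{l+1}\|_{L^1}\ge(1-\eta^2)/C_q$. The distance to any other radial density is at least half of this.\qed

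\section{Conclusion}

The set of equivariant GPs is invariant under the many-channel recursion of a steerable CNN, but whether it attracts other inputs depends on the filters. With Gaussian filters of zero angular mode, every input satisfying (S) becomes equivariant with depth, for all nonlinearities and weight variances. A non-zero angular mode confines the spectrum to a ring. In the regime (\ref{eq:regime}) the cubic part of the nonlinearity then reinforces the strongest direction on the ring, although each layer commutes with rotations.

We have not shown that the mixtures in Theorem~\ref{th:zero} converge for a general nonlinearity. For $q\ne0$ the results are asymptotic, and only in the trilinear case do we follow an anisotropic input to infinite depth. Non-stationary inputs, such as a single fixed image, remain open. So does the three-dimensional case, where the Fourier transform of the sphere belongs to $L^4$ and the mechanism found here is absent.

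\end{document}
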